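# Static Size-Based Pools Reduce Splittable Coflow Scheduling in $K$-Core Optical Circuit Switching Networks to a Single Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies coflow scheduling in heterogeneous $K$-core optical circuit switching (OCS) networks in which flows may be split across cores. We show that such a network behaves, up to absolute constants, like one packet switch without reconfiguration delay. From the hardware parameters alone, we partition the cores into pools and give each pool an interval of flow sizes. This partition defines a virtual switch that can match every network schedule. Conversely, the pools can follow every virtual schedule online, flow by flow. Completion times grow by a constant factor plus $O(\delta)$, where $\delta$ is the largest reconfiguration delay. The same holds for response times, given a constant number of copies of each core and repeated circuits.

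We obtain an $O(1)$-competitive online algorithm for total weighted coflow completion time that needs no extra resources. For cores with a common delay, single-switch guarantees for every monotone norm of response times carry over with constant augmentation. In that case at most $1+\log_9K$ pools are used, and any constant-factor description of a port by additive loads needs $\Omega(\log K)$ loads in the worst case.

## I. Introduction

A coflow [3] is a group of flows that completes when its last member does. Most coflow theory treats the data center as a single packet switch. That model omits two features of newer fabrics: several cores of different speeds run in parallel [4], and an optical core pays a delay for every circuit it sets up.

Wang, Shen, Tian and Tao [1] considered both features together. They proved a $(32K+2)$-approximation for total weighted coflow completion time (CCT) on $K$ cores. They identified the coupling of flow allocation with circuit scheduling as the central obstacle, and proposed the online problem as future work.

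The coupling arises because the value of a core depends on the traffic. Small flows mainly consume circuit setups, for which a slow core is as good as a fast one. Large flows mainly consume bandwidth. Each intermediate size trades the two differently, so a good allocation appears to depend on the workload and on the objective.

We prove that, up to constants, it does not. A fixed table sends each flow to a pool of cores according to its size, and greedy service within each pool suffices. Flows may be split, as the formulation in [1] permits, and their sizes are known at release. The contributions are the following.

- **Reduction to one switch (Theorem 1).** Every network schedule is dominated by a schedule of a virtual packet switch. Every virtual schedule can be followed online by the pools, losing a constant factor and an additive $O(\delta)$ for each flow. For completion times this uses the original network. For response times it uses $O(1)$ copies of each core and lets a flow open several circuits on a core.
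- **Transfer of guarantees (Corollaries 1–3).** With a common delay, single-switch algorithms become $K$-core algorithms with a loss independent of $K$. With constant augmentation, feasible deadlines are met online up to $6\delta$, maximum response time is $O(1)$-competitive, and total weighted response time has an offline $O(1)$-approximation.
- **The online problem of [1] (Theorem 2).** Total weighted CCT has a deterministic polynomial-time $O(1)$-competitive algorithm without augmentation. Delays may depend on the core, and circuit reuse may be allowed or forbidden.
- **Size of the virtual switch (Theorem 3).** With a common delay, each port is represented by $O(\log K)$ virtual ports. This order is necessary in the worst case.

All losses are expressed through a computable network parameter $\kappa\in[2,54]$. It equals $2$ for identical cores and $2.4$ for the default network simulated in [1]. The worst-case constants are large, and we report no experiments.

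Section II discusses earlier work and Section III fixes the model. Section IV contains the algorithms and proofs. Section V concludes.

## II. Related Work

### A. Scheduling on a Single Switch

Weighted CCT on one packet switch has small constant approximations, such as the $3.415$-approximation for zero release times in [5]. It also has a polynomial-time $12$-competitive online algorithm [6]. For the weighted response time of individual flows, Dinitz and Moseley [7] gave a $(2+\varepsilon)$-speed $O(1/\varepsilon^2)$-competitive algorithm. They also proved a polynomial lower bound without augmentation.

### B. Coflow Scheduling in Multi-Core Networks

The first multi-core OCS guarantee [2] depended on the number and weights of the coflows, and [1] improved it to $O(K)$.

Chen [8], improving on [9], obtained offline constant ratios when flows cannot be split, including $64$ for weighted CCT on not-all-stop cores. The benchmark there is the best non-splitting schedule. It can be nearly $K$ times worse than the benchmark of [1] and of this paper.

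| Work | Benchmark may split flows | Online | Weighted CCT ratio | Response times |
|---|---|---|---|---|
| Wang et al. [1] | Yes | No | $O(K)$ | No |
| Chen [8] | No | No | $O(1)$ | No |
| This paper | Yes | Yes | $O(1)$ | With $O(1)$ augmentation |

### C. Related Techniques

Assigning size intervals to servers is due to Harchol-Balter, Crovella and Murta [10]. Griner et al. [11] match optical switch types to flow sizes. Both designs are tuned to a size distribution, whereas one partition here serves all traffic.

Our partition is related to the grouping of machines by speed in [12], and to the discretization of quasi-concave functions in interpolation theory [13]. Following a virtual schedule online with extra speed is a technique used in broadcast scheduling [14]. Theorem 2 uses the doubling framework of [15] with threshold rounding as in [16]. The last step of Lemma 4 is the standard list-scheduling argument, also used in [1].

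## III. System Model and Problem Formulation

### A. Network Architecture

There are $K$ cores, each an $N\times N$ switch attached to the same ingress and egress ports. Core $k$ has rate $r^k>0$ and reconfiguration delay $\delta^k>0$. Put
$$R=\sum_k r^k,\qquad \delta=\max_k\delta^k,\qquad c^k=r^k\delta^k .$$
The network has a *common delay* if $\delta^k=\delta$ for all $k$, as in [1]. The *$\sigma$-fold network* has $\sigma$ copies of each core.

### B. Traffic Abstraction

Coflow $m$ has a weight $w_m>0$, a release time $a_m\ge0$, and a nonempty set of flows. A flow $f$ has an ingress port, an egress port and a size $d_f>0$. Its release time $a_f$ is that of its coflow. An online algorithm learns all data of coflow $m$ at time $a_m$.

### C. Problem Definition

A circuit that carries $y$ units of $f$ on core $k$ starts at or after $a_f$. It occupies both ports of $f$ on that core for time $\delta^k+y/r^k$. A port of a core belongs to at most one circuit at a time, and other ports are unaffected. This is the *not-all-stop* model.

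The circuits of $f$ must carry $d_f$ in total, and the last one ends at time $T_f$. The CCT of coflow $m$ is $T_m=\max_{f\in m}T_f$. The *response times* are $T_f-a_f$ and $T_m-a_m$.

A schedule is *single-circuit* if each flow has at most one circuit on each core. These are the schedules of [1]. Our benchmark, with completion times $T^*_f$ and $T^*_m$, is an arbitrary offline schedule on the original network and need not be single-circuit. With a common delay, $T_f^*-a_f\ge\delta$.

In Theorem 2 only, we also consider *circuit reuse* [9]. There, one circuit may carry several flows with the same pair of ports after a single delay.

### D. Barriers to Removing the Factor $K$

The approach of [1] meets two barriers.

First, its algorithm never splits a flow. One very large flow on $K$ identical cores then costs a factor approaching $K$.

Second, its linear program (LP) has gap $\Omega(K)$. Take $\delta=1$, one core of rate $1$, and $K-1$ cores of rate $K^{-2}$. Let one coflow of weight $1$ send $K$ flows of size $1/K$ from one ingress port to distinct egress ports. The LP value is $1$, while Lemma 1 below, with $z=1/K$, gives $T^*\ge K/2$.

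## IV. Multi-Core Coflow Scheduling

### A. Algorithm Framework

For $z>0$, define
$$h^k(z)=\min\{z/\delta^k,\ r^k\},\qquad n^k(z)=h^k(z)/z,$$
and let $h=\sum_kh^k$ and $n=\sum_kn^k$. Within a factor of two, a port serving flows of size $z$ can move $h(z)$ data, or $n(z)$ flows, per unit time.

All these functions are continuous. Each $h^k$ is nondecreasing and each $n^k$ is nonincreasing. We extend them by $n^k(0)=1/\delta^k$ and $h^k(\infty)=r^k$.

**1) Size classes and pools.** Algorithm 1 produces:

- thresholds $0=e_0<e_1<\dots<e_B=\infty$;
- a *pivot* $x_b\in[e_{b-1},e_b]$ for each $b$;
- a partition of the cores into pools $P_1,\dots,P_B$.

A flow has *class* $b$ if $e_{b-1}<d_f\le e_b$. A schedule *respects the pools* if flows of class $b$ use only cores of $P_b$. Define
$$R_b=x_b\,n(e_{b-1})+h(e_b),\qquad G_b=\sum_{k\in P_b}h^k(x_b),\qquad \kappa=\max_b \frac{R_b}{G_b}.$$

**2) The virtual switch.** This switch has a port $(p,b)$ for every physical port $p$ and class $b$. A class-$b$ flow from $i$ to $j$ becomes a flow from $(i,b)$ to $(j,b)$. It keeps its release time and coflow, and has *virtual size*
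$$\varphi_f=\frac{d_f+x_b}{R_b}.$$

A virtual schedule of speed $s$ serves released flows at nonnegative rates that sum to at most $s$ at each virtual port. There is no reconfiguration delay. The *virtual load* of a set of flows is the largest total virtual size at any virtual port.

Times $V_f\ge a_f$ are *$s$-admissible* if, for every virtual port and all $t\le t'$,
$$\sum_{f\text{ at that port}:\ [a_f,V_f]\subseteq[t,t']}\varphi_f\ \le\ s(t'-t).$$
They are *online* if the set $\{f:V_f\le t\}$ is known at time $t$. We use two facts.

- **(A1)** Completion times of a speed-$s$ virtual schedule are $s$-admissible, and so are any later times. The same holds if each virtual port runs separately as a speed-$s$ single machine and $V_f$ is the later of the two completion times of $f$.
- **(A2)** If the $V_f$ are $s$-admissible and $j\ge1$, then the times $a_f+(V_f-a_f)/j$ are $js$-admissible. Indeed, if a shortened window lies in $[t,t']$, the original lies in $[t,\,t+j(t'-t)]$.

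**3) Cells.** A core $k\in P_b$ carries data in *cells* of capacity
$$q^k=\min\{x_b,c^k\}=\delta^kh^k(x_b).$$
Transmitting a cell takes at most $\delta^k$ time. We always fill every cell of a flow except possibly the last one assigned. Hence
$$\text{the cells of a class-}b\text{ flow }f\text{ have total capacity at most } d_f+x_b=R_b\varphi_f. \tag{1}$$

### B. Algorithms

Let $\psi(z)=h(z)\,n(z)$.

**Algorithm 1: Construction of the pools**

1. Call $\mathrm{Split}(0,\infty)$. The procedure $\mathrm{Split}(\alpha,\beta)$ does the following.
   - Choose $x$ maximizing $\psi$ on $[\alpha,\beta]\cap(0,\infty)$.
   - Let $u$ be the largest $z\in(0,x)$ with $n(z)=9n(x)$, or $0$ if there is none.
   - Let $v$ be the smallest $z\in(x,\infty)$ with $h(z)=9h(x)$, or $\infty$ if there is none.
   - Output the interval $[\max\{\alpha,u\},\min\{\beta,v\}]$ with pivot $x$.
   - If $u>\alpha$, call $\mathrm{Split}(\alpha,u)$. If $v<\beta$, call $\mathrm{Split}(v,\beta)$.
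2. Number the intervals from left to right as $[e_{b-1},e_b]$, with pivots $x_b$.
3. For $1\le b<B$, let $z_b$ be the smallest $z$ with $n(z)\le n(x_b)/3$. Set $z_0=0$ and $z_B=\infty$.
4. Set $P_b=\{k:z_{b-1}<c^k\le z_b\}$.

The function $\psi(z)=h(z)^2/z$ is convex on each linear piece of $h$. A maximizer can therefore be found among the $c^k$ and the endpoints $\alpha,\beta$.

**Algorithm 2: Following the times $V_f$ on the $\sigma$-fold network**

Each copy of a core $k\in P_b$ acts at times $0,2\delta^k,4\delta^k,\dots$. Simultaneous actions are processed in a fixed order. An action at time $t$ has three steps.

1. List the class-$b$ flows that have $V_f\le t$ and still have unassigned data.
2. Scan the list from the latest release time to the earliest.
3. If both ports of the scanned flow are free on this copy, open a circuit and assign it one cell of that flow.

Each circuit ends by the next action of its copy, so the schedule is feasible. Each action takes polynomial time.

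The $\sigma$ copies can be replaced by one core with rate $\sigma r^k$ and delay $\delta^k/\sigma$, which runs their matchings in turn.

### C. Analysis of Performance Guarantees

#### 1) Bounds for Arbitrary Schedules

**Lemma 1 (Truncated Load Bound).** *If a set of flows is transmitted during $[0,T]$, then for every port $p$ and every $z>0$,*
$$\sum_{f\text{ at }p}\min\{d_f,z\}\le T\,h(z).$$
*With circuit reuse, this holds after flows with the same pair of ports are merged into one flow.*

*Proof.* Suppose a circuit on core $k$ lasts for time $t$ within $[0,T]$ and carries $y>0$ units of a flow, merged or not. Then $t\ge\delta^k$ and $t\ge y/r^k$, so
$$t\,h^k(z)\ge\min\{y,z\}. \tag{2}$$
The circuits at port $p$ of core $k$ last at most $T$ in total. Sum (2) over these circuits and over $k$, and use the subadditivity of $y\mapsto\min\{y,z\}$. ∎

The limits $z\to\infty$ and $z\to0$ give the transmission and reconfiguration bounds underlying the LP of [1].

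**Lemma 2 (Relaxation).** *For every network schedule there is a unit-speed virtual schedule that completes each flow no later.*

*Proof.* While a circuit of a class-$b$ flow $f$ occupies core $k$, let it serve the virtual flow at rate
$$\pi_b^k=\frac{x_b\,n^k(e_{b-1})+h^k(e_b)}{R_b}.$$
Each core has at most one circuit at a port, and $\sum_k\pi_b^k=1$. Every virtual port therefore has total rate at most $1$.

Since $e_{b-1}<d_f\le e_b$, monotonicity gives
$$\pi_b^k\ge\frac{x_b\,n^k(d_f)+h^k(d_f)}{R_b}=\frac{\varphi_f}{d_f}\,h^k(d_f).$$
By (2) with $z=d_f$, a circuit carrying $y$ units provides virtual service at least $\varphi_f\,y/d_f$. The circuits of $f$ together provide at least $\varphi_f$. ∎

#### 2) Capacity of the Pools

**Lemma 3 (Pool Bound).** *Algorithm 1 terminates with $B\le K$ and $2\le\kappa\le54$. With a common delay, $B\le1+\log_9K$.*

*Proof.* Let $I=[\min_kc^k,\max_kc^k]$. To the left of $I$, the function $n$ is constant and $\psi$ is strictly increasing. To the right of $I$, the function $h$ is constant and $\psi$ is strictly decreasing.

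Hence, if $[\alpha,\beta]$ meets $I$, its pivot exists and lies in $I$. So does $u$ when $u>0$, and so does $v$ when $v<\infty$. By induction, every call's interval meets $I$ and every pivot lies in $I$.

*Number of pivots.* Call $x$ an ancestor of $x'$ if $x'$ is chosen in a call nested inside the call that chose $x$. In that case $\psi(x')\le\psi(x)$, and there are two possibilities.

- If $x'<x$, then $x'\le u$, so $n(x')\ge9n(x)$.
- If $x'>x$, then $x'\ge v$, so $h(x')\ge9h(x)$. Together with $\psi(x')\le\psi(x)$, this gives $n(x')\le n(x)/9$.

If neither of two pivots is an ancestor of the other, a common ancestor lies between them. Thus the values of $n$ at any two pivots differ by a factor of at least $9$.

On $I$ we have $1/\delta\le n\le\sum_k1/\delta^k$. This proves termination, and gives $9^{B-1}\le K$ for a common delay. By construction, the output intervals are nondegenerate, have disjoint interiors and cover $[0,\infty]$.

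*Cut points.* We claim that for $1\le b<B$,
$$x_b<z_b<x_{b+1},\qquad n(z_b)\le \frac{n(x_b)}3,\qquad h(z_b)\le \frac{h(x_{b+1})}3. \tag{3}$$
One of the consecutive pivots $x_b,x_{b+1}$ is an ancestor of the other, so it maximizes $\psi$ on $[x_b,x_{b+1}]$.

- If the ancestor is $x_b$, then $h(x_{b+1})\ge9h(x_b)$. Choose $z\in(x_b,x_{b+1})$ with $h(z)=3h(x_b)$. Then $h(z)\le h(x_{b+1})/3$, and $\psi(z)\le\psi(x_b)$ gives $n(z)\le n(x_b)/3$.
- If the ancestor is $x_{b+1}$, then $n(x_b)\ge9n(x_{b+1})$. Choose $z\in(x_b,x_{b+1})$ with $n(z)=3n(x_{b+1})$. Then $n(z)\le n(x_b)/3$, and $\psi(z)\le\psi(x_{b+1})$ gives $h(z)\le h(x_{b+1})/3$.

In both cases $x_b<z_b\le z$, which proves (3).

*Capacity.* If $b>1$, a core with $c^k\le z_{b-1}$ has $h^k(x_b)\le r^k=h^k(z_{b-1})$. By (3), these cores contribute at most $h(x_b)/3$ to $h(x_b)$.

If $b<B$, a core with $c^k>z_b$ has $h^k(x_b)\le x_b/\delta^k=x_b\,n^k(z_b)$. These cores contribute at most $x_b\,n(x_b)/3=h(x_b)/3$.

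The remaining cores form $P_b$, so $G_b\ge h(x_b)/3$. In particular, every pool is nonempty and $B\le K$.

Finally, the choice of $u$ and $v$ gives
$$n(x_b)\le n(e_{b-1})\le9n(x_b),\qquad h(x_b)\le h(e_b)\le9h(x_b).$$
Therefore $2G_b\le2h(x_b)\le R_b\le18h(x_b)\le54G_b$. ∎

#### 3) Bounds for Circuit Scheduling

**Lemma 4 (Batch Bound).** *A set of released flows with virtual load at most $\Lambda$ has a single-circuit schedule that respects the pools and has length at most $8\kappa\Lambda+4\delta$. It can be computed in polynomial time.*

*Proof.* Give every port of core $k$ a budget of $L^k=\lfloor2\kappa\Lambda/\delta^k\rfloor+1$ cells. Process the flows in any order. A class-$b$ flow visits the cores of $P_b$ in turn. On each, it takes as many cells as it still needs and the budgets of its two ports allow.

Suppose a flow cannot be placed completely. Then on every core of $P_b$, one of its two ports has exhausted its budget. The cells of this pool at the two ports have total capacity at least
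$$\sum_{k\in P_b}L^kq^k>2\kappa\Lambda G_b\ge2R_b\Lambda .$$
By (1), their total capacity is at most $2R_b\Lambda$, a contradiction.

Send all cells of a flow on one core in a single circuit. A circuit with $j\ge1$ cells lasts at most $(j+1)\delta^k\le2j\delta^k$. Each port of core $k$ therefore has workload at most $2\delta^kL^k\le4\kappa\Lambda+2\delta$.

On each core, start a waiting circuit whenever both its ports are idle. Until a given circuit ends, one of its two ports is always busy. It therefore ends within the sum of their workloads. ∎

**Lemma 5 (Response Time Bound).** *Let the $V_f$ be $s$-admissible, let $0<\varepsilon\le1$, and let $\sigma\ge4\kappa s(1+1/\varepsilon)$ be an integer. Algorithm 2 gives every flow*
$$T_f-a_f\le(1+\varepsilon)(V_f-a_f)+6\delta .$$

*Proof.* Let $f$ have class $b$, and let $t\ge V_f$ be the time at which its last cell is assigned. During $[V_f,t)$, each copy of a core $k\in P_b$ acts at least $(t-V_f-2\delta)/(2\delta^k)$ times.

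Flow $f$ is on the list in each of these actions. The action therefore assigns a cell either to $f$ or to a flow that is scanned earlier and shares a port with $f$. These cells have total capacity at least
$$\sigma\sum_{k\in P_b}\frac{t-V_f-2\delta}{2\delta^k}\,q^k=\frac{\sigma G_b}{2}\,(t-V_f-2\delta).$$

Every flow $f'$ that receives one of these cells has $a_{f'}\ge a_f$ and $V_{f'}\le t$. It also uses one of the two virtual ports of $f$. By admissibility and (1), the total capacity is at most $2R_b\,s\,(t-a_f)$. Comparing the two bounds,
$$t-V_f-2\delta\le\frac{4\kappa s}{\sigma}(t-a_f)\le\frac{\varepsilon}{1+\varepsilon}(t-a_f).$$
Rearranging gives $t-a_f\le(1+\varepsilon)(V_f-a_f+2\delta)$. All circuits of $f$ end by $t+2\delta$, and the bound follows. ∎

#### 4) Derivation of the Reduction

**Theorem 1 (Reduction to a Single Switch).** *For any $K$-core network with splittable flows, the pools and the virtual switch depend only on the rates and delays, and $\kappa\le54$. For every set of coflows the following hold.*

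**(a)** *Every network schedule yields a unit-speed virtual schedule that completes each flow no later.*

*Conversely, let the $V_f$ be $s$-admissible, for example the completion times of a speed-$s$ virtual schedule.*

**(b)** *For $0<\varepsilon\le1$, the $\lceil4\kappa s(1+1/\varepsilon)\rceil$-fold network has a schedule, not necessarily single-circuit, with*
$$T_f-a_f\le(1+\varepsilon)(V_f-a_f)+6\delta\quad\text{for every }f.$$

**(c)** *The original network has a single-circuit schedule with*
$$T_f\le(32\kappa s+16)\max\{V_f,\delta\}\quad\text{for every }f.$$

*The schedules in (b) and (c) respect the pools. They are constructed online whenever the $V_f$ are online.*

*Proof.* The bound on $\kappa$ is Lemma 3. Parts (a) and (b) are Lemmas 2 and 5.

For (c), put $\theta_\ell=2^\ell\delta$ and $\Gamma=8\kappa s+4$. Assign $f$ to the first group $\ell\ge0$ with $V_f\le\theta_\ell$. Group $\ell$ is known and released by time $\theta_\ell$, and its virtual load is at most $s\theta_\ell$.

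By Lemma 4, the group fits into $[\Gamma\theta_\ell,2\Gamma\theta_\ell]$. These intervals do not overlap. A flow of group $\ell$ has $\theta_\ell\le2\max\{V_f,\delta\}$, so $T_f\le4\Gamma\max\{V_f,\delta\}$. ∎

With a common delay, taking $V_f=T_f^*$ shows that the static partition costs at most a factor $32\kappa+16$ in the completion time of every flow simultaneously.

A *monotone norm* is a norm that is nondecreasing in each coordinate on nonnegative vectors. Examples include the maximum, weighted $\ell_p$ norms, and the coflow objective $\sum_mw_m\max_{f\in m}(\cdot)$.

**Corollary 1 (Transfer).** *Assume a common delay. Suppose an algorithm for a single switch with any number of ports uses speed $s$ and has ratio $\rho$ against the unit-speed optimum.*

1. *If its objective is a monotone norm of the response times, ratio $2\rho+6$ is achievable on the $\lceil8\kappa s\rceil$-fold network.*
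2. *If its objective is a monotone norm of the completion times, ratio $(32\kappa s+16)(\rho+1)$ is achievable on the original network.*

*The resulting algorithm is online if the given one is.*

*Proof.* Run the given algorithm on the virtual switch. By Theorem 1(a), the virtual optimum is at most the benchmark's cost. For part 1, apply (b) with $\varepsilon=1$ and use $\delta\le T_f^*-a_f$. For part 2, apply (c) and use $\max\{V_f,\delta\}\le V_f+T_f^*$. Monotonicity and the triangle inequality give the stated ratios. ∎

The next corollary uses two known facts about one preemptive machine. First-in-first-out (FIFO) minimizes the maximum response time. Highest-density-first (HDF) at speed $2$ has total weighted response time at most twice the unit-speed optimum [17].

**Corollary 2 (Deadlines and Response Times).** *Assume a common delay. On the $\lceil16\kappa\rceil$-fold network, Algorithm 2 achieves each of the following with suitable polynomial-time computable $V_f$.*

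1. *Suppose flows arrive with deadlines $D_f$ that can all be met on the original network. Then, online, $T_f\le D_f+6\delta$ for every flow.*
2. *It is $8$-competitive for $\max_m(T_m-a_m)$.*
3. *It is $(8g+6)$-competitive for $\sum_mw_m(T_m-a_m)$ when every coflow has at most $g$ flows.*
4. *Offline, it is within a factor $14$ of optimal for $\sum_mw_m(T_m-a_m)$, for coflows with any number of flows.*

*Proof.* In each case we construct $2$-admissible times. Theorem 1(b) with $\varepsilon=1$ then gives
$$T_f-a_f\le2(V_f-a_f)+6\delta. \tag{4}$$
In parts 2–4, let OPT be the benchmark's cost. The term $6\delta$ contributes at most $6\,\mathrm{OPT}$.

*Part 1.* The deadlines are $1$-admissible by Theorem 1(a) and (A1). Take $V_f=(a_f+D_f)/2$ and use (A2).

*Part 2.* Run FIFO separately at each virtual port, as in (A1). By Theorem 1(a), $V_f-a_f\le\mathrm{OPT}$.

*Part 3.* Give each flow the weight of its coflow, and run HDF at speed $2$ separately at each virtual port. Each flow appears at two ports. By Theorem 1(a),
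$$\sum_mw_m\sum_{f\in m}(V_f-a_f)\le4\sum_mw_m\sum_{f\in m}(T_f^*-a_f)\le4g\,\mathrm{OPT}.$$

*Part 4.* We may assume that the benchmark costs no more than sending the flows one at a time on one core. Let $\lambda_j=2^j\delta$ for $0\le j\le J$, where $\lambda_J$ is at least that cost divided by $\min_mw_m$. Then $J$ can be taken polynomial in the input length, and $\delta\le T_m^*-a_m\le\lambda_J$.

Let $\varphi_{m,o}$ be the total virtual size of coflow $m$ at virtual port $o$. Minimize $\sum_{m,j}w_m\lambda_j\xi_{mj}$ subject to $\xi\ge0$, $\sum_j\xi_{mj}=1$ for each $m$, and
$$\sum_{(m,j):\ [a_m,a_m+\lambda_j]\subseteq[t,t']}\varphi_{m,o}\,\xi_{mj}\le t'-t$$
for all $o$ and all $t\le t'$. It suffices to impose these constraints when $t$ and $t'$ are window endpoints, so the LP has polynomial size.

Round each $T_m^*-a_m$ up to the next $\lambda_j$. By Theorem 1(a), this gives a feasible solution of cost at most $2\,\mathrm{OPT}$.

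In an optimal solution, let $j_m$ be the least $j$ with $\sum_{j'\le j}\xi_{mj'}\ge1/2$. Set $V_f=a_m+\lambda_{j_m}$ for $f\in m$. The constraints make these times $2$-admissible. Since $\sum_{j\ge j_m}\xi_{mj}>1/2$, we also have $\sum_mw_m\lambda_{j_m}\le4\,\mathrm{OPT}$.

In each part, (4) now gives the claim. ∎

**Corollary 3 (Multi-Stage Jobs).** *Assume a common delay. Let jobs consist of coflows with precedence constraints, so that no circuit of a coflow starts before its predecessors complete. An offline $\rho$-approximation for total weighted job completion time on a single switch gives a schedule within $32\kappa\rho$ of optimal on the original network, using repeated circuits.*

*Proof.* Add to each virtual coflow a flow of size $\delta$ between two new private ports. Every coflow spans at least $\delta$ time in a network schedule, so the construction in Lemma 2 still gives a feasible virtual schedule of no greater cost.

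Suppose the approximation serves coflow $m$ within $[S_m,V_m]$, where $S_m$ is its start time. Then $V_m-S_m\ge\delta$. Put $\Gamma=32\kappa$ and treat $\Gamma S_m$ as the release time. The times $\Gamma V_m$ are then $(1/\Gamma)$-admissible.

Apply (A2) with $j=4$, and then Lemma 5 with $s=1/(8\kappa)$ and $\varepsilon=\sigma=1$. Coflow $m$ starts no earlier than $\Gamma S_m$ and ends by
$$\Gamma S_m+\tfrac12\Gamma(V_m-S_m)+6\delta\le\Gamma V_m .$$
Release times and precedence constraints are therefore respected, and the cost grows by a factor of at most $\Gamma$. ∎

#### 5) Derivation of the Online Ratio for Weighted CCT

**Theorem 2.** *For splittable flows whose sizes are revealed at release, total weighted CCT has a deterministic polynomial-time $6944$-competitive online algorithm on every $K$-core network, with arbitrary positive rates and delays. It uses single-circuit schedules and no augmentation. With a common delay, the ratio is $128\kappa+32$. The same ratios hold if both the algorithm and the benchmark may reuse circuits.*

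*Proof.* Let $\theta_\ell=2^\ell\min_k\delta^k$ for $\ell\ge0$. Phase $\ell$ uses only the cores with $\delta^k\le\theta_\ell$. Within the phase, $h$, $n$, the classes and the pools refer to this subnetwork.

Put $\Gamma=16\cdot54+4=868$. With a common delay, every phase uses the whole network, and we take $\Gamma=16\kappa+4$ instead.

*Selection.* Let $\mathcal U$ be the set of coflows released by $\theta_\ell$ and not selected in an earlier phase. For $S\subseteq\mathcal U$, let $\mathcal F(S)$ be the set of its flows. Under circuit reuse, merge the flows that have the same pair of ports. Define
$$F_{p,z}(S)=\frac1{h(z)}\sum_{f\in\mathcal F(S)\text{ at }p}\min\{d_f,z\},$$
taking limits at $z=0$ and $z=\infty$.

Without reuse, this function is additive. With reuse, it is a sum of nondecreasing concave functions of nonnegative additive functions. In both cases it is monotone and submodular. Its Lovász extension
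$$\widehat F_{p,z}(\xi)=\int_0^1F_{p,z}(\{m:\xi_m\ge t\})\,dt$$
is therefore a maximum of linear functions, and a maximizing one is found by the greedy algorithm [18]. Hence the ellipsoid method solves the following program in polynomial time:
$$\min_{\xi\in[0,1]^{\mathcal U}}\ \sum_{m\in\mathcal U}w_m(1-\xi_m)\quad\text{s.t.}\quad\widehat F_{p,e_b}(\xi)\le\theta_\ell\ \text{ for all }p\text{ and }0\le b\le B .$$
Select $S=\{m:\xi_m\ge1/2\}$.

*Scheduling.* By monotonicity, $F_{p,e_b}(S)\le2\theta_\ell$ for all $p$ and $b$. At each port, the class-$b$ flows of $\mathcal F(S)$ therefore number at most $2\theta_\ell\,n(e_{b-1})$ and have total size at most $2\theta_\ell\,h(e_b)$.

By the definition of $R_b$, the virtual load is at most $2\theta_\ell$. All delays in the phase are at most $\theta_\ell$, so Lemma 4 schedules $\mathcal F(S)$ within $[\Gamma\theta_\ell,2\Gamma\theta_\ell]$. Once $\theta_\ell$ exceeds the makespan of some feasible schedule, all remaining coflows are selected. The number of phases is thus polynomial.

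*Cost.* Let $O_\ell$ be the total weight of the coflows with $T_m^*>\theta_\ell$. Let $U_\ell$ be the total weight of all coflows, released or not, that remain unselected after phase $\ell$.

Coflows with $T_m^*\le\theta_\ell$ are released by $\theta_\ell$, and the benchmark serves them only on cores of the phase. By Lemma 1, the indicator vector of those in $\mathcal U$ is feasible for the program. Rounding at most doubles the rejected weight, and unreleased coflows are counted in $O_\ell$. Hence $U_\ell\le2O_\ell$.

A coflow selected in phase $\ell$ completes by $2\Gamma\theta_\ell=2\Gamma(\theta_0+\sum_{j<\ell}\theta_j)$. Since $T_m^*\ge\theta_0$, we have $\sum_{j:\theta_j<T_m^*}\theta_j\le2T_m^*-\theta_0$. Therefore
$$\begin{aligned}
\sum_mw_mT_m&\le2\Gamma\Big(\theta_0\sum_mw_m+\sum_j\theta_jU_j\Big)\\
&\le2\Gamma\sum_mw_m\big(\theta_0+2(2T_m^*-\theta_0)\big)\le8\Gamma\sum_mw_mT_m^* .
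\end{aligned}$$
Substituting the two values of $\Gamma$ gives the stated ratios. ∎

The online ratio is $288$ for identical cores. In the worst case, it is below the offline ratio $32K+2$ of [1] once $K\ge217$.

#### 6) Lower Bound on the Number of Virtual Ports

Consider a single coflow, released at time zero, whose flows go from one ingress port to distinct egress ports. Let $T^*$ be its optimal CCT.

A *description of a network by $B$ loads with distortion $\gamma$* consists of functions $\phi_1,\dots,\phi_B:(0,\infty)\to[0,\infty)$ such that every such coflow, for every $N$, satisfies
$$\Lambda\le T^*\le\gamma(\Lambda+\delta),\qquad\text{where }\Lambda=\max_b\sum_f\phi_b(d_f).$$
By Lemmas 2 and 4, the virtual switch gives such a description with $\gamma=8\kappa$. The next theorem shows that both bounds on $B$ in Lemma 3 have the right order.

**Theorem 3.** *For every $K$, some $K$-core network with a common delay requires $\gamma B\ge\lfloor\log_2(K+1)\rfloor/4$. Some $K$-core network with core-dependent delays requires $\gamma B\ge K/4$.*

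*Proof.* Both networks have $\delta=1$ and levels $\ell=1,\dots,L$.

- In the first, $L=\lfloor\log_2(K+1)\rfloor$ and $\lambda=K+1$. Level $\ell$ has $2^{L-\ell}$ cores of rate $\lambda^\ell$. Any remaining cores have rate $1$. All delays equal $1$.
- In the second, $L=K$ and $\lambda=2^K$. Level $\ell$ has one core, with rate $2^{L-\ell}\lambda^\ell$ and delay $2^{\ell-L}$.

In either network, the levels from $\ell$ upward contribute $2^{L-\ell+1}-1$ to $n(\lambda^\ell)$, and all other cores contribute at most $1$. Hence $n(\lambda^\ell)\le2^{L-\ell+1}$.

For a large integer $\mu$, let $S_\ell$ consist of $\mu2^{L-\ell}$ flows of size $\lambda^\ell$. Lemma 1 with $z=\lambda^\ell$ gives $T^*(S_\ell)\ge\mu/2$. So one of the $B$ loads of $S_\ell$ is at least $\mu/(2\gamma)-1$. The same index has this property for at least $L/B$ levels.

The union of all the $S_\ell$ completes by time $2\mu$ when each $S_\ell$ is spread evenly over the cores of level $\ell$. Since loads are additive and nonnegative,
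$$\frac LB\Big(\frac{\mu}{2\gamma}-1\Big)\le2\mu .$$
Letting $\mu\to\infty$ gives $\gamma B\ge L/4$. ∎

## V. Conclusions

For splittable flows of known size, a traffic-independent partition of the cores reduces a heterogeneous OCS network to one packet switch, up to constant factors and an additive $O(\delta)$. The reduction is online and controls every flow separately. It needs no extra resources for completion times and constant augmentation for response times. It also answers the online question of [1] with a competitive ratio independent of $K$.

Three questions remain: the best worst-case value of $\kappa$, whether the response-time guarantees extend to a benchmark that reuses circuits, and whether a comparable reduction exists when neither side may split flows.
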